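# Nearly Optimal Space for Approximating Minimum Quasi-Identifiers in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasi-identifier is a set of attributes that tells almost all tuples of a table apart. Given a stream of $n$ tuples with $m$ attributes, where $n$ is known, we seek a quasi-identifier at most $\gamma$ times as large as the minimum key. The known sampling algorithms use $O(m^2/\sqrt\epsilon)$ words to reach separation ratio $1-\epsilon$, and $O(m\sqrt{mn/\epsilon})$ words to reach distinct ratio $1-\epsilon$.

For every $\gamma$ above a threshold of order $\log m\cdot\log(m\log n/\epsilon)$, we give randomized one-pass algorithms that run in polynomial time and use $\tilde O(m+m/(\gamma\epsilon n))$ and $\tilde O(m+m/(\gamma\epsilon))$ bits, respectively. In particular, separation takes only $\tilde O(m)$ bits whenever $\epsilon\ge 1/n$. Both bounds are optimal up to polylogarithmic factors when $\gamma$ is polylogarithmic, $m$ and $n$ are large compared with $\gamma$, and at least one error is allowed. We can also keep the approximation ratios of the sampling algorithms up to constant factors. This takes $\tilde O(m/\sqrt\epsilon)$ bits for separation and, for fixed $\epsilon$ and $m<n$, $\tilde O(m^3)$ bits for distinctness.

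## 1 Introduction

Records stripped of names can often be re-identified from a few ordinary attributes [20]. A set of attributes that tells nearly all tuples apart is called a quasi-identifier, and a small one exposes the table to cheap linking attacks. When the table does not fit in memory, we would like to find such a set in a single scan.

Motwani and Xu [1] did this by solving a set cover problem on a uniform sample. Their two main theorems cover two ways of measuring the error. For unseparated pairs their space bound is quadratic in the number of attributes, and Hildebrant, Le, Ta and Vu [2] later improved its dependence on the error. For duplicate tuples their bound grows with the square root of the number of tuples.

A sample makes no use of the rest of the stream. Our algorithms keep short sketches of a few tuples and compare them with the tuples that pass by. This improves the space in both theorems, and we prove nearly matching lower bounds.

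### 1.1 Definitions and Overview of Results

The table has $n\ge2$ pairwise different tuples and $m\ge2$ attributes. Its entries are nonnegative integers of $O(\log mn)$ bits. The tuples arrive in an arbitrary fixed order, $n$ is known, and we name tuples by their positions. Let $D(u,v)$ be the set of attributes on which $u$ and $v$ differ. A set $A$ of attributes *separates* $u$ and $v$ if it meets $D(u,v)$. Tuples that agree on $A$ form a *class* of $A$. A *key* separates all pairs. We write $I^*$ for a minimum key and $k^*=|I^*|$.

- In the **$(\epsilon,\delta)$-Separation Minimum Key** problem, the error of $A$ is the number of pairs it does not separate. The allowed error is $E=\epsilon\binom n2$.
- In the **$(\epsilon,\delta)$-Distinct Minimum Key** problem, the error of $A$ is $n$ minus its number of classes. The allowed error is $E=\epsilon n$.

A set is *acceptable* if its error is at most $E$. An algorithm has *ratio* $\gamma$ if, with probability at least $1-\delta$, it outputs an acceptable set of size at most $\gamma k^*$.

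We assume $0<\epsilon\le1/2$ and $e^{-m}\le\delta\le1/3$. We write $\log$ for $\log_2$, and $\tilde O$ hides powers of $\log(mn/(\epsilon\delta))$. Sampling probabilities are treated as exact, since $\tilde O(1)$ bits of precision suffice. For a sufficiently large absolute constant $c_0$, put
$$\gamma_0=c_0\log m\cdot\log\frac{m\log n}{\epsilon}.$$

| Problem | Result | Ratio | Space |
|---|---|---|---|
| Separation | [1, Theorem 2.3] | $O(\log(m/\epsilon))$ | $O(m^2/\epsilon)$ words |
| | [2] | $O(\log(m/\epsilon))$ | $O(m^2/\sqrt\epsilon)$ words |
| | **Theorem 2.3** | $O(\log(m/\epsilon))$ | $\tilde O(m/\sqrt\epsilon)$ bits |
| | **Theorem 2.2** | any $\gamma\ge\gamma_0$ | $\tilde O(m+m/(\gamma\epsilon n))$ bits |
| Distinct | [1, Theorem 2.4] | $O(\log(mn/\epsilon))$ | $O(m\sqrt{mn/\epsilon})$ words |
| | **Theorem 2.4(a)** | any $\gamma\ge\gamma_0$ | $\tilde O(m+m/(\gamma\epsilon))$ bits |
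| | **Theorem 2.4(b)** | $O(\log m\cdot\log\frac{\log n}{\epsilon})$ | $\tilde O(m^2/\epsilon^2)$ bits |

*Table 1. One-pass polynomial-time algorithms, for fixed $\delta$.*

Our contributions are the following.

1. We prove space lower bounds for both problems. They match Theorems 2.2 and 2.4(a) up to polylogarithmic factors, in the ranges given in Corollary 2.1. (Section 2.1)
2. For separation, we save a factor of $m$ over [2], up to logarithms, with the same order of approximation. At the larger ratio $\gamma_0$, and for $\epsilon\ge1/n$, we also remove all polynomial dependence on $1/\epsilon$. (Section 2.3)
3. For distinctness, the dependence on $n$ drops from $\sqrt n$ to polylogarithmic in the space, and from $\log n$ to $\log\log n$ in the ratio. For fixed $\epsilon$, the ratio $\gamma_0$ is asymptotically smaller than that of [1] when $\log m=o(\sqrt{\log n})$. (Section 2.4)

These are savings in memory. We do not claim to reduce the number of tuples read or the running time. Also, the earlier bounds allow $\delta=e^{-m}$ at no extra cost, whereas ours contain powers of $\log(1/\delta)$.

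## 2 Finding Minimum Keys

We first prove the lower bounds (Section 2.1). We then collect some common tools (Section 2.2) and treat the two problems in turn (Sections 2.3 and 2.4).

### 2.1 Hardness Results

For distributions $P$ and $Q$, let $H^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$. We use two standard facts; see [6]. The total variation distance is at most $\sqrt2\,H(P,Q)$. If a fair bit selects whether a sample is drawn from $P$ or from $Q$, the mutual information between the bit and the sample is at least $H^2(P,Q)$ bits. We also need an inequality of Enflo.

**Lemma 2.1** [11]. *Let $f$ map $\{0,1\}^L$ to a Euclidean space. For uniform $y$ with complement $\bar y$,*
$$\mathbb E\|f(y)-f(\bar y)\|^2\le\sum_{l=1}^L\mathbb E\|f(y)-f(y\oplus e_l)\|^2 .$$

*Proof.* In terms of Fourier coefficients, the left side is $4\sum_{|T|\text{ odd}}\|\hat f(T)\|^2$ and the right side is $4\sum_T|T|\,\|\hat f(T)\|^2$. ∎

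**Theorem 2.1.** *Suppose that a one-pass algorithm has ratio $\gamma\ge1$ with $\delta=1/3$, and keeps at most $\sigma$ bits between consecutive tuples. Its running time is unrestricted.*

*(a) For either problem, if $m\ge13\gamma$ and $E+\gamma\le n/20$, then $\sigma\ge\dfrac{(m-1)n}{900\,\gamma(E+\gamma)}$.*

*(b) For either problem, if $n\ge9\gamma$, then $\sigma\ge\Omega(m/\gamma^2)-O(\log m)$.*

*(c) For separation, if $\gamma<3/2$ and $\min\{m,n\}^{-2}\le\epsilon\le1/144$, then $\sigma=\Omega(m/\sqrt\epsilon)$.*

*Proof.* We may assume that the algorithm respects its space bound and gives some output even on tables that have no key.

(a) Put $M=m-1$, $L=\lceil4\gamma\rceil$, $w=\lfloor2E/L\rfloor+1$ and $B=\lfloor n/(Lw)\rfloor-1$. Then $2E<Lw\le5(E+\gamma)$, and hence $B\ge n/(10(E+\gamma))$.

One attribute is a label, and the other $M$ are binary. A *block* with index $i\in[B]$ and columns $x_1,\dots,x_M\in\{0,1\}^L$ has one tuple for each $(l,j)\in[L]\times[w]$. This tuple has label $(i,l,j)$ and value $x_a(l)$ on attribute $a$.

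For each $(i,a)\in[B]\times[M]$, choose $Y_{ia}\in\{0,1\}^L$, $l_{ia}\in[L]$ and $Z_{ia}\in\{0,1\}$ uniformly and independently. Put
$$V_{ia}=(Y_{ia},l_{ia}),\qquad X_{ia}=Y_{ia}\oplus Z_{ia}e_{l_{ia}}.$$
Feed the algorithm blocks $1,\dots,B$, where block $i$ has the columns $X_{ia}$. Let $\Pi$ be the resulting memory state. The bits $Z_{ia}$ are independent given $V$, so
$$\sum_{i,a}\mathrm I(Z_{ia};\Pi\mid V)\le\mathrm I(Z;\Pi\mid V)\le\sigma .$$

Fix $(i,a)$, and let $V'$ consist of the other entries of $V$. Let $P_x$ be the law of $(\Pi,V')$ given $X_{ia}=x$. Since $V'$ is independent of $(Z_{ia},V_{ia})$,
$$\mathrm I(Z_{ia};\Pi\mid V)=\mathrm I(Z_{ia};\Pi,V'\mid V_{ia})\ge\mathbb E_{y,l}H^2(P_y,P_{y\oplus e_l})\ge\frac1L\,\mathbb E_yH^2(P_y,P_{\bar y}).$$
The last step is Lemma 2.1 with $f(y)=\sqrt{P_y}$. Averaging over $(i,a)$ gives
$$\mathbb E_{i,a,y}H^2(P_y,P_{\bar y})\le\frac{L\sigma}{MB}.\tag{1}$$

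We now describe a test that distinguishes $P_y$ from $P_{\bar y}$. Resume the algorithm from $\Pi$ and feed it a second block with index $i$. Column $a$ of this block is $y$, and every other column $a'$ is $Y_{ia'}$. Pad the table to $n$ tuples using fresh labels and zeros. Accept if the output contains $a$ and has size at most $2\gamma$.

Suppose that $X_{ia}=\bar y$. The label and $a$ form a key, so $k^*\le2$. There are $Lw$ disjoint pairs of tuples with equal labels, and each attribute other than $a$ separates at most $w$ of them. A set of size at most $2\gamma$ that omits $a$ therefore has error at least $(L-2\gamma)w\ge Lw/2>E$, in both problems. So the test accepts with probability at least $2/3$.

Suppose instead that $X_{ia}=y$, with $y$ uniform. Consider the experiment in which the second block has columns $Y_{i1},\dots,Y_{iM}$. Let $p_{ia}$ be the probability that its output contains $a$ and has size at most $2\gamma$, so that $\sum_ap_{ia}\le2\gamma$. The present case is this experiment conditioned on $Z_{ia}=0$. The test thus accepts with probability at most $2p_{ia}$, which is at most $4\gamma/M\le1/3$ on average over $a$.

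The average total variation distance between $P_y$ and $P_{\bar y}$ is therefore at least $1/3$. By Jensen's inequality, the left side of (1) is at least $1/18$. Hence $\sigma\ge MB/(18L)$, and $L\le5\gamma$ gives the claim.

(b) Let $t=\lceil8\gamma\rceil\le n$ players hold subsets of $[m]$. The sets are promised to be either pairwise disjoint, or disjoint apart from one element common to all. Deciding which case holds with bounded error requires $\Omega(m/t)$ bits of randomized blackboard communication [12, 15].

The players feed the algorithm $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$ tuples each, passing on its memory. The tuple at position $u$ has value $u$ on the attributes in its player's set, and $0$ elsewhere.

If a common element exists, it is a key by itself. Any set of at most $\gamma$ other attributes is then nonzero on at most $\gamma\lceil n/t\rceil\le n/4$ tuples. Such a set has a class of size at least $3n/4$, which is unacceptable in both problems because $n\ge9$ and $\epsilon\le1/2$. So a correct output contains the common element.

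The last player posts the output if its size is at most $\gamma$, and two players report which of its attributes they hold. This decides the problem with $t\sigma+O(\gamma\log m)$ bits.

(c) Put $w=\lceil\sqrt\epsilon n\rceil+1\le3\sqrt\epsilon n$ and $B=\lfloor1/(6\sqrt\epsilon)\rfloor$. Then $2\le B\le m/2$, $(B+2)w\le n$ and $\binom w2>E$. A *cluster of type $D$* consists of $w$ tuples that agree outside $D$ and differ pairwise on every attribute of $D$. Its values occur nowhere else in the table.

Alice holds sets $X_1,\dots,X_B\subseteq[m]\setminus[B]$, and feeds clusters of the types $X_i\cup([B]\setminus\{i\})$. Bob holds $i\le B$ and $a>B$. He feeds clusters of the types $\{i\}$ and $\{a\}$, and pads with fresh values. A set that meets every type is a key, and any other set is unacceptable.

If $a\in X_i$, then $k^*=2$ and the only correct output is $\{i,a\}$. Otherwise $\{i,a\}$ is unacceptable. So Bob recovers any one of Alice's $B(m-B)$ bits with probability at least $2/3$ from a single message. This requires $\Omega(B(m-B))$ bits [17]. ∎

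### 2.2 Trials, Sketches and Online Set Cover

We describe each algorithm by a *trial*, which receives a guess $k$ and either returns a set or aborts. For each $k=1,2,4,\dots,2^{\lceil\log m\rceil}$ we run $\lceil\log(2/\delta)\rceil$ independent trials in parallel, and we output the smallest set returned. Let $T$ be the total number of trials, and put $\delta_0=\delta/(2T)\le1/36$. By a union bound, the algorithm has ratio $\gamma$ if its trial has the following two properties.

- **Soundness.** For every $k$, it returns an unacceptable set with probability at most $\delta_0$.
- **Completeness.** For $k^*\le k<2k^*$, it returns a set of size at most $\gamma k^*$ with probability at least $1/2$.

A trial has parameters $q\le m$ and $\kappa\ge1$. It starts by drawing a set $K_0$ of $q$ independent uniform attributes. It then computes a set $A$ and returns $K_0\cup A$, aborting if $|A|>\kappa$. Let $\mathcal N$ be the number of attribute sets of size at most $\kappa$, and put
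$$h=\ln(4\mathcal N/\delta_0).$$
Since $\mathcal N\le\min\{2^m,(m+1)^\kappa\}$, we have $h=\tilde O(\kappa)$. We also have $h=O(m)$, with a constant that does not depend on $\kappa$.

The set $K_0$ separates the pairs that differ in many attributes. The remaining differences are sparse, so they can be recovered from short sketches.

**Lemma 2.2.** *Using $\tilde O(m)$ stored random bits, each tuple can be mapped to a sketch of $\tilde O(m/(q+1))$ bits so that, with probability at least $1-\delta_0/2$, the following holds for all $u,v$. From their two sketches we can decide in polynomial time whether $K_0$ separates them. If it does not, we can compute $D(u,v)$, and $|D(u,v)|=\tilde O(m/(q+1))$.*

*Proof.* If $q=0$, the sketch is the tuple itself. Otherwise let $d=\lceil(m/q)\ln(2n^2/\delta_0)\rceil$. Take a prime $p$ of $\tilde O(1)$ bits that exceeds $m$, $2n^2/\delta_0$ and all entries. Choose independent uniform $\rho_a\in\mathbb F_p$. Writing $u_a$ for the entries of $u$, its sketch consists of the field elements
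$$\sum_{a\in K_0}\rho_au_a\qquad\text{and}\qquad\sum_{a=1}^ma^ju_a\quad(0\le j<2d).$$

A pair separated by $K_0$ has equal first components with probability $1/p$. A pair with $|D(u,v)|>d$ is left unseparated by $K_0$ with probability at most $e^{-qd/m}$. With probability at least $1-\delta_0/2$, neither event occurs for any pair.

The first components then reveal whether $K_0$ separates a pair. If it does not, subtracting the sketches gives $2d$ Reed–Solomon syndromes of a vector with at most $d$ nonzero entries. These determine the vector, which the Berlekamp–Massey algorithm recovers [18]. ∎

From now on we fix $K_0$ and a sketching map for which this conclusion holds. It then suffices to prove soundness with error $\delta_0/2$, and completeness with probability $0.7$.

We will cover the sets $D(u,v)$ in one of two ways. If $N$ of them are available at the end of the pass, the greedy algorithm meets them all with at most $(1+\ln N)k^*$ attributes [16]. If we cannot keep them, we use the following standard form of online set cover [3].

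**Lemma 2.3.** *Let $N\ge2$ be known, and suppose that a fixed sequence of at most $N$ attribute sets arrives, each meeting $I^*$. With $\tilde O(m)$ bits we can compute a set that meets all of them and has expected size $O(k^*\log m\log N)$.*

*Proof.* Start with weights $y_a=1/m$. When $D$ arrives, double all the weights in $D$ as long as $\sum_{a\in D}y_a<1$. Whenever $y_a$ increases by $\Delta$, select $a$ with probability $1-N^{-\Delta}$, counting the initial value as an increase. If $D$ still contains no selected attribute, select one of its members.

A doubling step adds less than $1$ to the total weight. It also doubles the weight of some attribute of $I^*$ whose weight was below $1$. There are thus at most $k^*\lceil\log m\rceil$ steps, and the random selections have expected size at most $(1+k^*\lceil\log m\rceil)\ln N$. Each set needs the extra selection with probability at most $1/N$. ∎

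### 2.3 $(\epsilon,\delta)$-Separation Minimum Key

A large class must contain tuples that are close together in the stream, while the members of small classes may be far apart. To catch both kinds, we remember many tuples briefly and a few for a long time.

Give each tuple $u$ an independent *lifetime* $\lambda_u\in\{0,\dots,n\}$, with
$$\Pr[\lambda_u\ge\Delta]=\min\{1,C/\Delta\}\qquad(1\le\Delta\le n).$$
A pair $u<v$ is *watched* if $v-u\le\lambda_u$.

**Lemma 2.4.** *A fixed set of attributes that leaves more than $E$ pairs unseparated separates all watched pairs with probability at most $e^{-CE/n}$.*

*Proof.* Consider only the pairs that are consecutive within a class. Their first members are all different, so they are watched independently. A pair with gap $\Delta$ is unwatched with probability at most $e^{-C/\Delta}$.

In a class of size $c$, the $c-1$ gaps sum to at most $n$. By the Cauchy–Schwarz inequality, their reciprocals sum to at least $(c-1)^2/n\ge\binom c2/n$. Multiplying over the classes proves the lemma. ∎

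For $\gamma\ge\gamma_0$, a trial of the *Lifetime Algorithm* is as follows.

1. If $\gamma k\ge2m$, return all attributes. Otherwise set $q=\lfloor\gamma k/4\rfloor$, $\kappa=\gamma_0k/4$, $C=hn/E$ and $\nu=C(1+\ln n)$.
2. Keep the sketch of each tuple for its lifetime. Abort if an arriving tuple finds more than $6\nu+\log(10n)$ sketches alive, or if more than $N=\lceil10n\nu\rceil$ pairs have been watched.
3. For every watched pair not separated by $K_0$, pass $D(u,v)$ to the algorithm of Lemma 2.3. Let $A$ be its final set.
4. Return $K_0\cup A$ if $|A|\le\kappa$, and abort otherwise.

**Theorem 2.2.** *For every $\gamma\ge\gamma_0$, the Lifetime Algorithm solves $(\epsilon,\delta)$-Separation Minimum Key with ratio $\gamma$, in one pass and polynomial time, using $\tilde O(m+m/(\gamma\epsilon n))$ bits.*

*Proof.* Every returned set has size at most $\gamma k/2$, which is less than $\gamma k^*$ when $k<2k^*$. The set of all attributes is a key, so we may assume $\gamma k<2m$.

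A returned set separates all watched pairs. Apply Lemma 2.4 to each unacceptable set $K_0\cup A$ with $|A|\le\kappa$. The probability that one of them is returned is at most $\mathcal Ne^{-h}=\delta_0/4$. This proves soundness.

The number of sketches alive at a given arrival is a sum of independent indicators with mean at most $\nu$. By the Chernoff bound, it exceeds any $z\ge6\nu$ with probability at most $2^{-z}$. The expected number of watched pairs is at most $n\nu$. So each of the two aborts in Step 2 has probability at most $0.1$.

Since $h=O(m)$, we have $N=O(m\log n/\epsilon)$. For $k\ge k^*$ and large enough $c_0$, Lemma 2.3 gives $\mathbb E|A|\le\kappa/10$. Step 4 then aborts with probability at most $0.1$, which proves completeness.

Finally, $h=\tilde O(k)$. We therefore store $\tilde O(1+k/(\epsilon n))$ sketches of $\tilde O(m/(\gamma k))$ bits each, and $\tilde O(m)$ further bits. ∎

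Smaller ratios are obtained by compressing the sample used in [2]. Given $0<\eta\le1$, a trial of the *Compressed Sample Algorithm* is as follows.

1. Set $q=\lfloor\eta k/2\rfloor$. Keep the sketch of each tuple independently with probability $\pi=\min\{1,4h/\sqrt E\}$. Abort if more than $80h/\sqrt\epsilon$ are kept.
2. Find a set $A$ that separates all pairs of kept tuples not separated by $K_0$. Either find a smallest one by exhaustive search, with $\kappa=k$, or use the greedy algorithm, with $\kappa=c_0k\log(m/\epsilon)$. Recompute the sets $D(u,v)$ from the sketches whenever they are needed.
3. Return $K_0\cup A$ if $|A|\le\kappa$, and abort otherwise.

**Theorem 2.3.** *The Compressed Sample Algorithm solves $(\epsilon,\delta)$-Separation Minimum Key in one pass with $\tilde O(m/(\eta\sqrt\epsilon))$ bits. Its ratio is $O(\log(m/\epsilon))$ in polynomial time, and $1+\eta$ with exhaustive search.*

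*Proof.* If $\pi=1$, every returned set is a key. Otherwise fix an unacceptable set. For each of its classes, of size $c$, put $z=\pi(c-1)$. The probability that at most one tuple of this class is kept is
$$(1-\pi)^{c-1}(1+z)\le e^{-z}(1+z)\le\exp\Big(-\frac{z^2}{2(1+z)}\Big).$$
Let $Z=(\sum z^2)^{1/2}$, summed over the classes. Then $Z\ge\pi\sqrt E=4h\ge1$. The set separates all kept pairs with probability at most
$$\exp\Big(-\frac{Z^2}{2(1+Z)}\Big)\le e^{-Z/4}\le e^{-h}.$$
A union bound over the $\mathcal N$ candidates proves soundness.

We have $\pi n\le8h/\sqrt\epsilon$, so Step 1 aborts with probability at most $0.1$. If it does not abort, there are $O(m^2/\epsilon)$ kept pairs. Exhaustive search then gives $|A|\le k^*$, and the greedy algorithm gives $|A|=O(k^*\log(m/\epsilon))$. For $k^*\le k<2k^*$, we have $|A|\le\kappa$ and $q\le\eta k^*$. This proves completeness.

We store $\tilde O(k/\sqrt\epsilon)$ sketches of $\tilde O(m/(\eta k))$ bits each, and Step 2 needs only $\tilde O(m)$ more bits. ∎

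With unrestricted time, and for $\epsilon$ in the range of Theorem 2.1(c), the space complexity at any fixed ratio $1<\gamma<3/2$ is therefore $\tilde\Theta(m/\sqrt\epsilon)$. In particular, Theorem 2.2 cannot be extended to such ratios.

### 2.4 $(\epsilon,\delta)$-Distinct Minimum Key

Here the error of a set equals the number of tuples that agree on it with some later tuple. It would thus suffice to separate $O(h/\epsilon)$ sampled tuples from all later tuples. However, this passes up to $n$ sets per sample to Lemma 2.3, which costs a factor $\log n$ in the ratio. To avoid this cost, we also learn attributes that keep the classes small within each segment of the stream.

Split the stream into $R$ consecutive segments of $b=\lceil n/R\rceil$ slots each, where the slots beyond position $n$ are empty. For a tuple $u$, let $r_A(u)$ be the number of tuples $v\ge u$ in its segment that agree with it on $A$. For segment $t$, put
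$$\Psi_t(A)=\sum_{u\text{ in segment }t}\ln r_A(u)=\sum_Q\ln(|Q|!),$$
where $Q$ ranges over the classes of $A$ within the segment. This is the potential used for test sets by Berman, DasGupta and Kao [8]. It does not increase when $A$ grows.

**Lemma 2.5.** *For every $A$, $\ \Psi_t(A)\le\sum_{a\in I^*}\big(\Psi_t(A)-\Psi_t(A\cup\{a\})\big)$.*

*Proof.* Fix a class $Q$. Let $M_a$ be the number of sequences that can be obtained by ordering $Q$ and reading attribute $a$. This is a multinomial coefficient, and $Q$ contributes $\ln M_a$ to $\Psi_t(A)-\Psi_t(A\cup\{a\})$. Since $I^*$ is a key, the sequences for $a\in I^*$ determine the ordering. Hence $|Q|!\le\prod_{a\in I^*}M_a$. Take logarithms and sum over $Q$. ∎

**Lemma 2.6.** *Let $J\ge1$ and $1\le k\le2m$ be integers, $\ell=8+\lceil4\log m\rceil$ and $R=\ell k2^J$. Storing $O(Jm)$ integers of $O(\log(mnR))$ bits, we can produce sets $A_1\subseteq\dots\subseteq A_R$, where $A_t$ is known before segment $t$ begins. If $k\ge k^*$, then*
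$$\mathbb E|A_R|\le J(1+2\ell k)\qquad\text{and}\qquad\mathbb E\sum_t\Psi_t(A_t)\le2^{1-J}n\ln n .$$

*Proof.* For $x\in\mathbb R_{\ge0}^m$, let $A(x)$ be a random set that contains each attribute $a$ independently with probability $1-e^{-x_a}$. We keep weight vectors $x^1,\dots,x^J$, all of whose entries start at $1/m$. Write $x^{\le j}=x^1+\dots+x^j$, with $x^{\le0}=0$.

In each segment we do the following for all $j$ in parallel, using the weights at the start of the segment.

1. Draw $\mu$ uniformly from $[0,1]$, a set $A$ distributed as $A(x^{\le j-1}+\mu x^j)$, and a uniform slot $u$ of the segment.
2. Store tuple $u$. With $m+1$ counters, compute for every $a$ the gain
$$g_a=\frac{\ln r_A(u)-\ln r_{A\cup\{a\}}(u)}{\ln n}\in[0,1].$$
If the slot is empty, all gains are $0$.
3. At the end of the segment, double $x^j_a$ with probability $2^{j-J}g_a$.

We store each weight as its number of doublings. Whenever $x_a^{\le J}$ increases by $\Delta$, including at initialization, we select $a$ with probability $1-e^{-\Delta}$, using separate coins. Let $A_t$ be the set selected before segment $t$. Given the history of the weights, $A_t$ is distributed as $A(x^{\le J})$ for the weights at the start of that segment.

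Put $\phi_t(x)=\mathbb E\Psi_t(A(x))/(b\ln n)\in[0,1]$. Conditioning on the attributes other than $a$ and differentiating gives
$$-\partial_a\phi_t(x)=\frac{\mathbb E\big[\Psi_t(A(x))-\Psi_t(A(x)\cup\{a\})\big]}{b\ln n}\ge0.$$
Given the weights at the start of segment $t$, the gains for index $j$ therefore satisfy
$$\mathbb Eg_a=-\int_0^1\partial_a\phi_t(x^{\le j-1}+\mu x^j)\,d\mu .$$
By the chain rule,
$$\sum_ax^j_a\,\mathbb Eg_a=\phi_t(x^{\le j-1})-\phi_t(x^{\le j})\le\phi_t(x^{\le j-1}).\tag{2}$$
By Lemma 2.5 and the monotonicity of $\phi_t$,
$$\sum_{a\in I^*}\mathbb Eg_a\ge\int_0^1\phi_t(x^{\le j-1}+\mu x^j)\,d\mu\ge\phi_t(x^{\le j}).\tag{3}$$

Let $F_j=\mathbb E\sum_t\phi_t(x^{\le j})$, where each term uses the weights at the start of its segment. We prove by induction that $F_j\le R2^{-j}$. This is clear for $j=0$, so assume it for $j-1$.

Summing (2) over the segments shows that the final vector $x^j$ satisfies
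$$\mathbb E\|x^j\|_1\le1+2^{j-J}F_{j-1}\le1+2\ell k.\tag{4}$$
The number of doublings of $x^j_a$ is $\log(mx^j_a)$. By (4) and Jensen's inequality, its expectation is at most
$$\log\big(m(1+2\ell k)\big)\le\log(5\ell m^2)\le\ell .$$
By (3), the attributes of $I^*$ undergo at least $2^{j-J}F_j$ doublings in expectation. Thus $2^{j-J}F_j\le k^*\ell\le R2^{-J}$, which completes the induction.

Summing (4) over $j$ bounds $\mathbb E|A_R|$. If $R\le n$, then $bR\le2n$, and
$$\mathbb E\sum_t\Psi_t(A_t)=F_J\,b\ln n\le2^{1-J}n\ln n .$$
If $R>n$, then $b=1$ and every $\Psi_t$ is zero. ∎

Now fix an integer $S$ with $1\le S\le\min\{m,n-1\}$. Apply Lemma 2.6 with
$$J=\Big\lceil\log\frac{80\ln n}{\epsilon\ln(S+1)}\Big\rceil,$$
and put $K_t=K_0\cup A_t$. The *partners* of a tuple $u$ in segment $t$ are the first $S$ tuples $v>u$ of that segment that agree with $u$ on $K_t$, or all of them if there are fewer. A tuple is *heavy* if it has $S$ partners in its own segment. Let $W$ be the number of heavy tuples. A tuple is *unresolved* by a set $K$ if $K$ fails to separate it from one of its partners.

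**Lemma 2.7.** *If $K\supseteq K_R$, the error of $K$ is at most $W$ plus the number of tuples unresolved by $K$.*

*Proof.* In each segment $t$, delete all but the first $S$ tuples of each class of $K_t$ within that segment. A class of size $c$ loses $\max\{c-S,0\}$ tuples, which is also its number of heavy tuples. So $W$ tuples are deleted. Delete the unresolved tuples as well.

Suppose that two remaining tuples $u<v$ agree on $K$, with $v$ in segment $t$. They agree on $K_t$, and fewer than $S$ earlier tuples of segment $t$ share these values. Thus $v$ is a partner of $u$, and $u$ is unresolved, a contradiction. So the remaining tuples lie in different classes of $K$. ∎

A trial of the *Partner Algorithm* is as follows.

1. Run the procedure of Lemma 2.6. Independently, choose $s=\lceil16h/\epsilon\rceil$ uniform positions with replacement, and keep the sketches of those tuples.
2. Find the partners $v$ of each sampled tuple $u$ as they arrive, together with $D(u,v)$. Lemma 2.2 and one counter per sample suffice for this. At most $N=sSR$ sets are produced.
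3. Abort if more than $\epsilon s/4$ of the samples are heavy.
4. Compute a set $A'$ that meets all the sets produced. Return $K_0\cup A_R\cup A'$ if $|A_R\cup A'|\le\kappa$, and abort otherwise.

The *online version* takes $S=1$, $q=\lfloor\gamma k/4\rfloor$ and $\kappa=\gamma_0k/4$, and computes $A'$ by Lemma 2.3. As before, it returns all attributes if $\gamma k\ge2m$. The *greedy version* takes $q=\lfloor k/2\rfloor$ and $\kappa=c_0Jk\log m$. It stores the sets and runs the greedy algorithm at the end.

**Theorem 2.4.** *The Partner Algorithm solves $(\epsilon,\delta)$-Distinct Minimum Key in one pass and polynomial time, with the following guarantees.*

*(a) For every $\gamma\ge\gamma_0$, the online version has ratio $\gamma$ and uses $\tilde O(m+m/(\gamma\epsilon))$ bits.*

*(b) For every integer $1\le S\le\min\{m,n-1\}$, the greedy version uses $\tilde O(Sm^2/\epsilon^2)$ bits and has ratio*
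$$O\Big(\log m\cdot\log\frac{\log n}{\epsilon\log(S+1)}\Big).$$

*Proof.* For soundness, condition on the sets $K_t$. They determine the partners and the heavy tuples, and they are independent of the sample. If $W>\epsilon n/2$, the Chernoff bound shows that the trial passes Step 3 with probability at most $e^{-\epsilon s/16}\le e^{-h}$.

If $W\le\epsilon n/2$, then by Lemma 2.7 every unacceptable $K\supseteq K_R$ leaves more than $\epsilon n/2$ tuples unresolved. The sample misses all of them with probability at most $e^{-\epsilon s/2}\le e^{-h}$. A returned set leaves no sampled tuple unresolved, so a union bound over the $\mathcal N$ candidates proves soundness.

For completeness, let $k^*\le k<2k^*$. A heavy tuple in segment $t$ contributes at least $\ln(S+1)$ to $\Psi_t(K_t)\le\Psi_t(A_t)$. Lemma 2.6 and the choice of $J$ give $\mathbb EW\le\epsilon n/40$. By Markov's inequality, Step 3 aborts with probability at most $0.1$.

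We have $s=O(m/\epsilon)$ and $J\ge\log(1/\epsilon)$, so $\log N=O(\log m+J)$. Lemma 2.6 gives $\mathbb E|A_R|=O(Jk\log m)$. In the online version,
$$\mathbb E|A'|=O\big(k\log m\,(\log m+J)\big),$$
and in the greedy version $|A'|=O(k(\log m+J))$. In both cases $\mathbb E|A_R\cup A'|\le\kappa/10$ for large enough $c_0$. Step 4 therefore aborts with probability at most $0.1$. A returned set has size at most $\gamma k/2<\gamma k^*$ in (a), and $O(Jk^*\log m)$ in (b).

It remains to count the space. Lemma 2.6 uses $\tilde O(m)$ bits, and both $s$ and $R$ are $\tilde O(k/\epsilon)$. The online version stores $s$ sketches of $\tilde O(m/(\gamma k))$ bits each. The greedy version stores $\tilde O(Sk^2/\epsilon^2)$ sketches and sets of $\tilde O(m/k)$ bits each, and $k\le2m$. ∎

Taking $S=1$ in (b) gives the last row of Table 1. For fixed $\epsilon$ and $m<n$, taking $S=m$ gives space $\tilde O(m^3)$ and ratio
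$$O\Big(\log m\cdot\log\frac{2\log n}{\log m}\Big)=O(\log n).$$
This retains the ratio of [1, Theorem 2.4] up to a constant factor.

The bounds of Theorems 2.2 and 2.4(a) both equal $\tilde O(m+mn/(\gamma E))$, which we can now compare with Section 2.1.

**Corollary 2.1.** *Let $\delta=1/3$ and $\gamma\ge\gamma_0$.*

*(a) Suppose that $\gamma$ is polylogarithmic in $mn/\epsilon$, $E\ge1$, $n\ge40\gamma$, and $m\ge c_1\gamma^2\log m$ for a sufficiently large constant $c_1$. Then the one-pass space complexity at ratio $\gamma$ is $\tilde\Theta(m+m/(\epsilon n))$ for separation and $\tilde\Theta(m/\epsilon)$ for distinctness.*

*(b) Whether or not $\gamma$ is polylogarithmic, $\Omega(mn/(\gamma E))$ bits are necessary if $\gamma\le\min\{E,m/13\}$ and $E\le n/40$.*

*Proof.* Part (b) follows from Theorem 2.1(a). For part (a), Theorem 2.1(b) gives $\tilde\Omega(m)$, which suffices if $E>n/40$. If $E\le n/40$, Theorem 2.1(a) gives $\tilde\Omega(mn/E)$, because $E+\gamma\le2\gamma E$. ∎

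## 3 Related Work

The two problems, their reduction to set cover, and the union bound over candidate solutions come from Motwani and Xu [1]. Hildebrant et al. [2] showed that $O(m/\sqrt\epsilon)$ uniform tuples suffice for separation. The probability estimate in Theorem 2.3 is a version of their result, and the saving there comes from combining it with a size budget and sketches.

Bateni, Esfandiari and Mirrokni [7] solve partial set cover for an explicitly streamed set system in space nearly linear in the number of sets, for a fixed fraction of outliers. They truncate the elements that lie in many sets, and our set $K_0$ plays a similar role. Ene et al. [10] approximately maximize the number of pairs separated by $k$ attributes, within a factor $1-1/e-\epsilon$, using $\tilde O(mk^3/\epsilon^2)$ space in turnstile streams. Cormode, Dickens and Woodruff [9] show that estimating the number of distinct values of a projection named after the stream can require $2^{\Omega(m)}$ space. Our algorithms never need to answer such queries.

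Lemma 2.3 is the online set cover method of Alon et al. [3]. Gupta, Kehne and Levin [13] noted that online covering algorithms can serve as small-space streaming algorithms. Lemma 2.6 combines the potential of [8] with the sample-and-count technique of Alon, Matias and Szegedy [4]. Its increasing weights are in the spirit of online submodular cover [14], and its chain of learners is in the spirit of Streeter and Golovin [19].

Theorem 2.1(a) uses the direct-sum method of Bar-Yossef et al. [6]. Combining that method with Poincaré-type inequalities is an idea of Andoni, Jayram and Pătraşcu [5].

## 4 Conclusions and Future Work

Under the conditions of Corollary 2.1, we have determined the one-pass space complexity of both minimum key problems up to polylogarithmic factors. For separation, polynomial dependence on $1/\epsilon$ can be necessary below ratio $3/2$, and it disappears at ratio $\gamma_0$ when $\epsilon\ge1/n$. We do not know where the transition occurs. For distinctness, it remains open whether the ratio of Theorem 2.4(b) can be achieved in $\tilde O(m/\epsilon)$ bits.
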